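# Global convergence of the nonnegative Polak–Ribière method on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gilbert and Nocedal proved that a class of conjugate gradient methods, including the nonnegative Polak–Ribière method, gives $\liminf\|g_k\|=0$ on nonconvex functions on $\mathbb R^n$ with a Lipschitz gradient and a bounded level set. We determine the complete Riemannian manifolds of dimension $n\ge2$ on which their theorem is true. For geodesic steps of bounded length and parallel transport, it holds if and only if no geodesic ray stays in a compact set. On every complete manifold it holds for almost every objective function, provided that the function values decrease and the steps are bounded by a number less than $2\iota/(2n-1)$, where $\iota$ is the injectivity radius on the level set. For this class of methods the threshold is sharp on spheres. Exceptional functions exist, even for strong Wolfe line searches, whenever there is a closed geodesic.

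*Key words:* conjugate gradient method, global convergence, Riemannian optimization, nontrapping manifold.

## 1. Introduction.

This paper asks how far the global convergence theorem of Gilbert and Nocedal (1992, Theorem 4.3) extends beyond Euclidean space. Let $M$ be a connected, complete, smooth Riemannian manifold of dimension $n\ge2$, and let $f:M\to\mathbb R$ have gradient $g$. Following Smith (1994), we minimize $f$ by the iteration

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kP_{k-1}d_{k-1}\quad(k\ge2),\tag{1.1}$$

$$x_{k+1}=\exp_{x_k}(\alpha_kd_k),\qquad \alpha_k>0,\tag{1.2}$$

where $g_k=g(x_k)$ and $P_k$ is parallel transport along the step from $x_k$ to $x_{k+1}$. With $y_{k-1}=g_k-P_{k-1}g_{k-1}$, the Polak–Ribière (PR) and Hestenes–Stiefel (HS) parameters are

$$\beta_k^{\rm PR}=\frac{\langle g_k,y_{k-1}\rangle}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm HS}=\frac{\langle g_k,y_{k-1}\rangle}{\langle P_{k-1}d_{k-1},y_{k-1}\rangle}.$$

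Their positive parts define the PR$^+$ and HS$^+$ methods.

Powell (1984) showed that the PR method can fail in $\mathbb R^n$. Gilbert and Nocedal obtained convergence for methods whose parameter is nonnegative, bounded, and small after a short step, under line search conditions recalled in §2. Dai et al. (1999) removed their sufficient descent condition for strong Wolfe searches, and showed by examples that neither the bounded level set nor the sign restriction can be dropped.

On manifolds, convergence without convexity is known for the Fletcher–Reeves method (Ring and Wirth, 2012; Sato and Iwai, 2015) and the Dai–Yuan method (Sato, 2016). It is also known for hybrids in which these two parameters bound the PR or HS parameter (Sakai and Iiduka, 2020, 2021; Sato, 2022). Sakai, Sato and Iiduka (2022) treat the Hager–Zhang method for strongly convex functions. We know of no published extension of the Gilbert–Nocedal theorem itself. Its proof ends with the observation that a long, nearly straight path must leave the level set, and this is false on a sphere.

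In §3 we prove that a failing iteration accumulates along a complete geodesic. This gives the theorem, for bounded steps, on every *nontrapping* manifold, that is, one in which no geodesic ray is bounded. On Hadamard manifolds, such as $\mathbb R^n$, hyperbolic space and the positive definite matrices with the affine invariant metric, the bound on the steps is automatic. We then obtain convergence on arbitrary complete manifolds for almost every $f$, when the values $f(x_k)$ decrease and the steps obey an explicit bound.

In §4 we prove the converse: the theorem is false, already for PR$^+$, on every manifold that has a bounded geodesic ray. That example meets all the hypotheses of Gilbert and Nocedal, which do not require decreasing function values. If there is a closed geodesic, we also give an example with strong Wolfe steps. In §5 we show that the step bound of §3 is sharp on spheres for the class of methods considered, and we treat general retractions. Rates of convergence are not studied.

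## 2. Preliminaries.

**Notation.** A *run* is an infinite sequence generated by (1.1)–(1.2) with $g_k\neq0$ for all $k$. It *fails* if $\|g_k\|\ge\gamma$ for some $\gamma>0$ and all $k$. It is *monotone* if $f(x_k)$ is nonincreasing. We put

$$u_k=d_k/\|d_k\|,\qquad \ell_k=\alpha_k\|d_k\|,\qquad \ell^*=\limsup_{k\to\infty}\ell_k .$$

Geodesics have unit speed, and smooth means $C^\infty$. We write $SM$ for the unit tangent bundle and $\varphi^s$ for its geodesic flow, so that $P_ku_k=\varphi^{\ell_k}u_k$.

**Assumptions 2.1.** *The set $\mathcal L=\{x:f(x)\le f(x_1)\}$ is compact, and on a neighborhood of $\mathcal L$ the function $f$ is differentiable with a locally Lipschitz gradient.*

For iterates in $\mathcal L$ there are then constants $\bar\gamma$ and $L$ such that

$$\|g_k\|\le\bar\gamma,\qquad\|y_k\|\le L\ell_k.\tag{2.1}$$

The second bound follows from compactness when $\ell_k$ is small, and from the first bound otherwise.

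We will refer to the following conditions, in which $0<\sigma_1<\sigma_2<1$ and $0<\sigma_3\le1$:

$$f(x_{k+1})\le f(x_k)+\sigma_1\ell_k\langle g_k,u_k\rangle,\tag{2.2}$$

$$\langle g_{k+1},P_ku_k\rangle\ge\sigma_2\langle g_k,u_k\rangle,\tag{2.3}$$

$$|\langle g_{k+1},P_ku_k\rangle|\le\sigma_2|\langle g_k,u_k\rangle|,\tag{2.4}$$

$$\langle g_k,d_k\rangle\le-\sigma_3\|g_k\|^2.\tag{2.5}$$

The Wolfe conditions are (2.2) and (2.3), the strong Wolfe conditions are (2.2) and (2.4), and (2.5) is the sufficient descent condition.

**Definition 2.2.** *A run is* admissible *if Assumptions 2.1 and the following conditions hold.*

*(i) $\beta_k\ge0$ for all $k$.*

*(ii) The iterates lie in $\mathcal L$, $\langle g_k,u_k\rangle<0$, and the Zoutendijk condition $\sum_k\langle g_k,u_k\rangle^2<\infty$ holds. Either (2.5) holds for all $k$, or (2.4) holds for all $k$.*

*(iii) (Property $(*)$.) If the run fails, there are $b>1$ and $\lambda>0$ such that $\beta_k\le b$ for all $k$, and $\beta_k\le1/(2b)$ whenever $\ell_{k-1}\le\lambda$.*

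*(iv) $\sup_k\ell_k<\infty$.*

Conditions (i)–(iii) with (2.5) are those of Gilbert and Nocedal; the alternative (2.4) comes from Dai et al. (1999). On a Hadamard manifold every geodesic is minimizing, so $\ell_k\le\operatorname{diam}\mathcal L$ and (iv) is automatic. Thus the Euclidean theorem says that no admissible run in $\mathbb R^n$ fails.

By (2.1), PR$^+$ satisfies (iii). So does HS$^+$ under (2.3) and (2.5), since its denominator is then at least $(1-\sigma_2)\sigma_3\gamma^2$.

Any prescribed bound $\ell_k\le\bar\ell$ can be enforced. Accept a step of length at most $\bar\ell$ if (2.2) holds and either (2.3) holds or $\ell_k=\bar\ell$. By (2.1),

$$\ell_k\ge\min\{(1-\sigma_2)/L,\ \bar\ell/\bar\gamma\}\,|\langle g_k,u_k\rangle|,$$

and summing (2.2) gives the Zoutendijk condition. One acceptable step ends where the slope first rises to $\sigma_2\langle g_k,u_k\rangle$, or at length $\bar\ell$ if that comes sooner. Its final slope is negative, so the next direction satisfies (2.5) for every $\beta_{k+1}\ge0$.

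## 3. Conditions that ensure global convergence.

The first two lemmas adapt Lemmas 4.1 and 4.2 of Gilbert and Nocedal. Instead of adding up the steps, which has no meaning on a manifold, we pass to a limit in $SM$.

**Lemma 3.1.** *If an admissible run fails, then $\|d_k\|\to\infty$ and $\|u_k-\varphi^{\ell_{k-1}}u_{k-1}\|\to0$.*

**Proof.** By (ii), $a_k=|\langle g_k,u_k\rangle|$ tends to zero. Under (2.5) we have $\sigma_3\gamma^2\le a_k\|d_k\|$. Under (2.4), since $\beta_k\|d_{k-1}\|=\|d_k+g_k\|$, we have

$$\gamma^2\le\|g_k\|^2=-\langle g_k,d_k\rangle+\beta_k\langle g_k,P_{k-1}d_{k-1}\rangle\le(a_k+a_{k-1})(\|d_k\|+\bar\gamma).$$

In both cases $\|d_k\|\to\infty$.

By (1.1), $u_k=-g_k/\|d_k\|+\omega_k\varphi^{\ell_{k-1}}u_{k-1}$ with $\omega_k\ge0$. Taking norms gives $|1-\omega_k|\le\bar\gamma/\|d_k\|$. Hence $\|u_k-\varphi^{\ell_{k-1}}u_{k-1}\|\le2\bar\gamma/\|d_k\|$. □

For a failing admissible run, let $\Omega\subset SM$ be the set of accumulation points of $\{u_k\}$. It is compact, and each $z\in\Omega$ with base point $x$ satisfies

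$$x\in\mathcal L,\qquad\|g(x)\|\ge\gamma,\qquad\langle g(x),z\rangle=0.\tag{3.1}$$

If the run is monotone, then also

$$f(x)=\lim_{k\to\infty} f(x_k).\tag{3.2}$$

**Lemma 3.2.** *Suppose that an admissible run fails. For every $m\ge1$ there are $z_0,\dots,z_m\in\Omega$ and $s_0,\dots,s_{m-1}\in[0,\ell^*]$ such that $z_{i+1}=\varphi^{s_i}z_i$, and $s_i\ge\lambda$ for at least $m/2$ indices $i$.*

**Proof.** For large $k$ we have $\bar\gamma\le\|d_k\|/4$, and therefore $\|d_k\|\le\frac43\beta_k\|d_{k-1}\|$. If $k$ is large and fewer than $m/2$ of the lengths $\ell_k,\dots,\ell_{k+m-1}$ exceed $\lambda$, then (iii) gives

$$\|d_{k+m}\|\le(4/3)^m\,b^{m/2}(2b)^{-m/2}\|d_k\|\le\|d_k\|.$$

By Lemma 3.1 this cannot hold for all large $k$. So for infinitely many $k$, at least $m/2$ of these lengths exceed $\lambda$. Choose a subsequence of such $k$ along which each $u_{k+i}$ converges to some $z_i$ and each $\ell_{k+i}$ to some $s_i$. Lemma 3.1 and the continuity of $\varphi$ give $z_{i+1}=\varphi^{s_i}z_i$. □

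**Theorem 3.3.** *If an admissible run fails, there is a geodesic $c:\mathbb R\to M$ such that every closed interval of length $\ell^*$ contains a time $t$ with $c'(t)\in\Omega$. Consequently, on a nontrapping manifold every admissible run satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** The vectors of Lemma 3.2 are velocities of a single geodesic segment $c_m$, of length at least $\lambda m/2$. Call the corresponding times marked. They include both endpoints, and consecutive ones differ by at most $\ell^*$. Place the origin of time at a marked time within $\ell^*$ of the midpoint. Every bounded interval then lies in the domain of $c_m$ for large $m$.

Along a subsequence, $c_m'(0)$ converges to some $z\in\Omega$. Let $c$ be the geodesic with $c'(0)=z$, and let $I$ be a closed interval of length $\ell^*$. For large $m$ in the subsequence, $I$ contains a marked time $t_m$ of $c_m$. If $t$ is an accumulation point of these times, then $c'(t)\in\Omega$, because $\Omega$ is closed.

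By (3.1), $c$ stays within distance $\ell^*$ of $\mathcal L$. This is impossible if $M$ is nontrapping. □

Hadamard manifolds are nontrapping. So is every complete manifold carrying a $C^2$ function with positive definite Hessian, since that function would grow quadratically along a bounded ray. The remarks in §2 now give the following result, which needs no convexity and no bound on the steps.

**Corollary 3.4.** *Let $M$ be a Hadamard manifold and let Assumptions 2.1 hold. If the PR$^+$ or HS$^+$ method satisfies the Wolfe conditions and (2.5), then $\liminf\|g_k\|=0$.*

Theorem 3.3 is also useful on compact manifolds. By (3.1) and (3.2), the geodesic produced by a monotone run is repeatedly tangent to a single level surface of $f$, and this restricts $f$.

**Corollary 3.5.** *Let Assumptions 2.1 hold, and suppose that $f$ is not constant along any complete geodesic contained in $\mathcal L$. Then there is $\ell_0>0$, depending on $f$ and $\mathcal L$, such that no monotone admissible run with $\ell^*\le\ell_0$ fails.*

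**Proof.** Otherwise there are failing runs with $\ell^*\to0$. Their geodesics from Theorem 3.3 have a subsequence converging uniformly on bounded intervals. By (3.1) and (3.2), the limit lies in $\mathcal L$ and $f$ is constant along it. □

For almost every function, the bound on the steps can be given explicitly. We use "almost every" in the spirit of Hunt, Sauer and Yorke (1992). Fix a smooth embedding of $M$ in some $\mathbb R^q$, and let $\Pi$ be the space of polynomials on $\mathbb R^q$ of degree at most $4n-1$.

**Theorem 3.6.** *Let $f_0:M\to\mathbb R$ have a locally Lipschitz gradient. For Lebesgue almost every $p\in\Pi$, the function $f=f_0+p$ has the following property. Every monotone admissible run, from any starting point, for which*

$$\ell^*<\frac{2\iota}{2n-1}\tag{3.3}$$

*satisfies $\liminf\|g_k\|=0$. Here $\iota$ is the infimum over $\mathcal L$ of the injectivity radius of $M$.*

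**Proof.** Given $\zeta=(z_1,s_1,\dots,s_{2n-1})\in SM\times(0,\infty)^{2n-1}$, put $z_{i+1}=\varphi^{s_i}z_i$ and let $\xi_i$ be the base point of $z_i$. The set $Z$ of those $\zeta$ for which $\xi_1,\dots,\xi_{2n}$ are distinct is open, and so is a manifold of dimension $4n-2$. For $\zeta\in Z$ and a differentiable function $F$, define

$$A_\zeta F=\Big(\big(F(\xi_i)-F(\xi_1)\big)_{i=2}^{2n},\ \big(dF(z_i)\big)_{i=1}^{2n}\Big)\in\mathbb R^{4n-1}.$$

The linear map $A_\zeta:\Pi\to\mathbb R^{4n-1}$ is onto. To see this, take polynomials $L_i$ of degree $2n-1$ with $L_i(\xi_j)=\delta_{ij}$. Sums of the $L_i^2$ multiplied by affine functions have arbitrary values and gradients at the points $\xi_i$.

Let $\mathcal N$ be the set of $p$ such that $A_\zeta(f_0+p)=0$ for some $\zeta\in Z$. Near any point of $Z$ we can split the coefficients of $p$ as $(p',p'')$, with $p''\in\mathbb R^{4n-1}$, so that $A_\zeta$ is invertible as a function of $p''$. The equation then determines $p''$ as a locally Lipschitz function of $(\zeta,p')$, and these variables have total dimension $\dim\Pi-1$. Countably many such neighborhoods cover $Z$. Hence $\mathcal N$ has measure zero.

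Suppose that a monotone admissible run for $f_0+p$ satisfies (3.3) and fails. Apply Lemma 3.2 with $m=4n$, delete the steps with $s_i=0$, and keep the first $2n-1$ remaining steps. We obtain $2n$ velocities in $\Omega$, at distinct times, on a geodesic segment of length less than $2\iota$. A geodesic loop based in $\mathcal L$ has length at least $2\iota$, so their base points are distinct. They therefore define some $\zeta\in Z$. By (3.1) and (3.2), $A_\zeta(f_0+p)=0$, and so $p\in\mathcal N$. □

## 4. Manifolds with a trapped geodesic.

We now show that every bounded geodesic ray leads to a counterexample. The plan is to solve the PR recurrence in $\mathbb R^n$ with directions that converge rapidly, and to roll the resulting polygon onto $M$ close to a geodesic. Rolling is Cartan's classical development, and we control it by the backward iteration familiar from stable manifold theory. We also use the theorem of Tychonoff (1935): a continuous map of a nonempty compact convex subset of a locally convex space into itself has a fixed point.

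A *frame* at $x$ is a linear isometry $E:\mathbb R^n\to T_xM$. Give the frame bundle a complete Riemannian metric for which the projection to $M$ does not increase distances. Let $c:\mathbb R\to M$ be a bounded geodesic. Fix a unit vector $e\in\mathbb R^n$ and a parallel frame $\bar E(t)$ along $c$ with $\bar E(t)e=c'(t)$.

**Lemma 4.1.** *There is $\mu>0$ with the following property. Given $\bar\ell>0$, $Q>\exp(\mu\bar\ell)$ and $\varepsilon>0$, there is $\delta>0$ such that, for any times $t_k$ and unit vectors $w_k\in\mathbb R^n$ $(k\ge1)$ with*

$$0<t_{k+1}-t_k\le\bar\ell,\qquad\|w_k-e\|\le\delta Q^{-k},$$

*there are frames $E_k$ satisfying the following conditions.*

*(a) $E_{k+1}$ is the parallel transport of $E_k$, for time $t_{k+1}-t_k$, along the geodesic with initial velocity $E_kw_k$.*

*(b) $\operatorname{dist}(E_k,\bar E(t_k))\le\varepsilon Q^{-k}$.*

*(c) Each $E_k$ depends continuously on $(t_j,w_j)_{j\ge1}$ in the product topology.*

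**Proof.** Transporting $E$ along the geodesic with velocity $Ew$ is the flow of a smooth vector field on the frame bundle, linear in $w$. Multiply these fields by a smooth compactly supported function that equals 1 within distance 1 of the curve $\bar E$. Let $\Psi_w^s$ be the resulting flows. Let $\mu$ bound the modified fields and their covariant derivatives for $\|w\|\le1$, and put $\Lambda=\exp(\mu\bar\ell)$. For $|s|\le\bar\ell$, Gronwall's inequality shows that $\Psi^s_w$ is $\Lambda$-Lipschitz and that

$$\operatorname{dist}(\Psi_w^sE,\Psi_e^sE)\le\mu\bar\ell\Lambda\|w-e\|.$$

Write $\ell_k=t_{k+1}-t_k$. Set $E_{k,k}=\bar E(t_k)$ and, for $K>k$,

$$E_{k,K}=\Psi_{w_k}^{-\ell_k}\circ\cdots\circ\Psi_{w_{K-1}}^{-\ell_{K-1}}\big(\bar E(t_K)\big).$$

Since $\bar E(t_K)=\Psi_e^{-\ell_K}\bar E(t_{K+1})$, we have

$$\operatorname{dist}(E_{k,K},E_{k,K+1})\le\mu\bar\ell\,\Lambda^{K-k+1}\delta Q^{-K}.$$

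As $Q>\Lambda$, the frames $E_{k,K}$ converge uniformly in the data to a frame $E_k$, which proves (c). Moreover $\operatorname{dist}(E_k,\bar E(t_k))\le C\delta Q^{-k}$, with $C$ independent of $\delta$ and $k$, and $E_{k+1}=\Psi_{w_k}^{\ell_k}E_k$. For small $\delta$ we obtain (b), and $\Psi_{w_k}^sE_k$ stays within distance 1 of $\bar E(t_k+s)$ for $0\le s\le\ell_k$. The fields are unmodified there, which gives (a). □

We next describe the data to which the lemma will be applied. Let $I_k$ $(k\ge1)$ be compact intervals, possibly single points. Let $G_k\subset\mathbb R^n$ $(k\ge2)$ be closed balls whose union is bounded and bounded away from the origin. The product $X$ of all these sets is compact and convex. For a point $((t_k),(v_k))$ of $X$, put

$$\beta_k=\frac{\langle v_k,v_k-v_{k-1}\rangle}{\|v_{k-1}\|^2}\quad(k\ge3),\qquad B_2=1,\qquad B_k=\beta_3\cdots\beta_k.$$

Suppose that there are $\bar\ell$, $\kappa>0$ and $Q>\exp(\mu\bar\ell)$ such that, throughout $X$,

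$$0<t_{k+1}-t_k\le\bar\ell,\qquad B_k\ge\kappa Q^k.\tag{4.1}$$

For $k\geq 1$ define

$$W_k=De+\sum_{j>k}\frac{v_j}{B_j},\qquad w_k=\frac{W_k}{\|W_k\|}.$$

Given $\varepsilon>0$, take $\delta$ from Lemma 4.1. Choose $D$ so large that $\|W_k\|\ge1$ and $\|w_k-e\|\le\min\{\delta,\varepsilon\}Q^{-k}$ throughout $X$. The lemma supplies frames $E_k$, whose base points we call $x_k$. All these objects are continuous on $X$.

**Lemma 4.2.** *Consider a point of $X$ at which $\langle v_k,w_{k-1}\rangle=0$ for all $k\ge2$, and put $v_1=-(\|v_2\|^2/\|W_1\|)\,w_1$. Let $f$ be a smooth function with compact level sets such that $g(x_k)=E_kv_k$ and $f(x_k)\le f(x_1)$ for all $k\ge1$. Then $\{x_k\}$ is a failing admissible run of both PR$^+$ and HS$^+$, with*

$$u_k=E_kw_k,\qquad\ell_k=t_{k+1}-t_k,\qquad\langle g_{k+1},P_kd_k\rangle=0,\qquad\langle g_k,d_k\rangle=-\|g_k\|^2.$$

**Proof.** Set $d_1=-E_1v_1$ and $d_k=B_kE_kW_k$ for $k\ge2$. These are positive multiples of $E_kw_k$. So Lemma 4.1(a) gives (1.2) and $P_kE_k=E_{k+1}$.

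For $k\ge3$ we have $\beta_k^{\rm PR}=\beta_k>0$ and $B_kW_k=-v_k+\beta_kB_{k-1}W_{k-1}$. Since $v_2\perp v_1$, we also have $\beta_2^{\rm PR}=\|v_2\|^2/\|v_1\|^2$, and hence $-v_2-\beta_2^{\rm PR}v_1=-v_2+W_1=W_2$. This proves (1.1).

The orthogonality hypothesis gives the two identities for inner products. They imply (2.4), (2.5) and $\beta_k^{\rm HS}=\beta_k^{\rm PR}$. Finally, for $k\ge2$,

$$\langle v_k,w_k\rangle=-\frac{\|v_k\|^2}{B_k\|W_k\|}=O(Q^{-k}),\tag{4.2}$$

which gives the Zoutendijk condition. The run fails because $v_k\in G_k$. □

**Theorem 4.3.** *For a complete manifold $M$ of dimension $n\ge2$, the following statements are equivalent.*

*(a) $M$ is nontrapping.*

*(b) Every admissible run on $M$ satisfies $\liminf\|g_k\|=0$.*

*(c) This conclusion holds for every admissible PR$^+$ run on a smooth function in which each step ends at a strict local minimizer along its geodesic.*

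**Proof.** Theorem 3.3 shows that (a) implies (b), and (c) is a special case of (b). Suppose that (a) is false. We construct a run that violates (c).

*The geodesic.* The velocities of a bounded ray have a nonempty compact invariant limit set in $SM$, and this set contains a minimal set of the flow. Each point of a compact minimal set returns to each of its neighborhoods with bounded gaps in time (Birkhoff, 1927). Take $c'(0)$ in such a set.

*The function near two points.* Choose $h>0$ so that $c$ is injective on $[-h,h]$, and let $\nu$ be a parallel unit normal field along $c$. For $i=0,1$ choose a closed ball $\mathcal B_i$ about $c(ih)$ and a smooth function $F_i$, with positive definite Hessian on $\mathcal B_i$, such that

$$\operatorname{grad}F_i(c(ih))=(-1)^i\nu(ih).$$

We take the balls disjoint and not containing $c(-h)$.

For a geodesic $\sigma$ with $\sigma'(0)$ near $c'(0)$, let $\nu_\sigma$ be the parallel unit field along $\sigma$ that points along $\operatorname{grad}F_0$ at time 0. There are $\rho\in(0,h/4)$ and a compact neighborhood $U$ of $c'(0)$ such that, whenever $\sigma'(0)\in U$, $i\in\{0,1\}$ and $|t-ih|\le\rho$,

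$$\sigma(t)\in\operatorname{int}\mathcal B_i,\qquad\|\operatorname{grad}F_i(\sigma(t))-(-1)^i\nu_\sigma(t)\|<\tfrac1{10},\tag{4.3}$$

$$(F_i\circ\sigma)'(ih-\rho)<0<(F_i\circ\sigma)'(ih+\rho).\tag{4.4}$$

Indeed, these conditions hold for $\sigma=c$ when $\rho$ is small, and they are open.

*The data.* Choose times $0=T_1<T_2<\cdots$ with $c'(T_j)\in U$ and $2h\le T_{j+1}-T_j\le\bar\ell$ for some $\bar\ell$. Fix $Q>\exp(\mu\bar\ell)$, and put $a_0=a=\max\{5,4Q^2\}$ and $a_1=1$. Let $\bar v_j\in\mathbb R^n$ be the constant coordinate vector, in the frame $\bar E$, of the field $\nu_\sigma$ for $\sigma=c(T_j+\cdot)$.

Set $I_1=\{-h\}$. For $k=2j+i$ with $j\ge1$ and $i\in\{0,1\}$, let $I_k=T_j+ih+[-\rho,\rho]$, and let $G_k$ be the ball with center $(-1)^ia_i\bar v_j$ and radius $a_i/10$. For odd $k\ge3$,

$$\beta_k\ge\frac{-\langle v_k,v_{k-1}\rangle}{\|v_{k-1}\|^2}\ge\frac{0.79\,a}{1.21\,a^2}\ge\frac1{2a}.$$

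For even $k\ge4$, whatever the angle between $v_k$ and $v_{k-1}$,

$$\beta_k\ge\frac{0.9a\,(0.9a-1.1)}{1.21}\ge\frac{a^2}2.$$

Two consecutive parameters thus have product at least $a/4\ge Q^2$, and (4.1) holds.

*The fixed point.* Let $F=a_iF_i$ on $\mathcal B_i$. Conditions (4.3) and (4.4) hold with uniform margins, because $U$ is compact. We can therefore choose $\varepsilon$ so small that the following hold throughout $X$, for every $k=2j+i\ge2$:

- $x_k\in\operatorname{int}\mathcal B_i$, while $x_1\notin\mathcal B_0\cup\mathcal B_1$;
- the vector $\tilde v_k=E_k^{-1}\operatorname{grad}F(x_k)$ lies in $G_k$;
- $\langle\tilde v_k,w_{k-1}\rangle$ is negative when $t_k$ is the left endpoint of $I_k$, and positive when it is the right endpoint.

Map $X$ into itself by replacing, for $k\ge2$, the vector $v_k$ with $\tilde v_k$ and the time $t_k$ with the point of $I_k$ nearest to $t_k-\langle\tilde v_k,w_{k-1}\rangle$. This map is continuous, so it has a fixed point. There, the sign conditions exclude the endpoints of $I_k$. Hence $\langle v_k,w_{k-1}\rangle=0$ and $E_kv_k=\operatorname{grad}F(x_k)$ for all $k\ge2$.

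Extend $F$ to a smooth function $f$ with compact level sets, such that $g(x_1)=E_1v_1$ and $f(x_1)$ exceeds the maximum of $F$ on $\mathcal B_0\cup\mathcal B_1$. Lemma 4.2 gives a failing admissible run. Each step ends at a strict local minimizer, since the slope vanishes there and the Hessian is positive definite. □

The run just constructed need not be monotone. A closed geodesic lets us control the function values as well. As in Powell (1984), we first fix the iterates and then fit a function to them.

**Theorem 4.4.** *Suppose that $M$ has a closed geodesic, and let $\ell_0>0$. There is a smooth function with compact level sets on which PR$^+$ and HS$^+$ have a failing admissible run with $\ell_k\le\ell_0$. Each step ends at a strict local minimizer along its geodesic, and (2.2)–(2.5) hold for all permitted values of $\sigma_1,\sigma_2,\sigma_3$.*

**Proof.** Let $c$ have least period $T$, and let $\nu$ be a parallel unit normal field along $c:\mathbb R\to M$. The number $\langle\nu(t),\nu(t+T)\rangle$ does not depend on $t$. Take $N\ge2$ even if this number is nonnegative, and odd otherwise. Take it so large that $\bar\ell=T/N$ satisfies $\bar\ell\le\ell_0$ and $\exp(\mu\bar\ell)<Q:=1.3$.

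A closed geodesic has finitely many self-intersections in a least period. So we can choose $\tau_0$ such that the times $\tau_k=\tau_0+kT/N$, $1\le k\le N$, give distinct points of $M$. Put $\nu_k=(-1)^k\nu(\tau_k)$ for $1\le k\le N$, extend this sequence with period $N$, and set $\bar v_k=\bar E(\tau_k)^{-1}\nu_k$ for all $k\ge1$. Then $\bar v_k\perp e$. Moreover $\bar v_k=-\bar v_{k-1}$ unless $k\equiv1\pmod N$, and in that case $\langle\bar v_k,\bar v_{k-1}\rangle\le0$ by the parity of $N$.

Choose $\rho>0$ so small that the $N$ arcs $c([\tau_k-\rho,\tau_k+\rho])$ are disjoint and minimizing, and each lies in a coordinate chart. Using normal coordinates along these arcs, choose a smooth function $F$ with compact level sets such that

$$F(c(t))=0,\qquad\operatorname{grad}F(c(t))=\bar E(t)\bar v_k\qquad(|t-\tau_k|\le\rho).\tag{4.5}$$

Put $t_k=\tau_k+\rho/k$ and $I_k=\{t_k\}$. For small $r>0$, the balls $\mathcal B_k$ with centers $c(t_k)$ and radii $r/k^2$ are pairwise disjoint and lie in compact subsets of the $N$ charts.

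Let $G_k$ have center $\bar v_k$ and radius $1/100$. Then $\beta_k\ge0.9$ if $k\equiv1\pmod N$, and $\beta_k\ge1.9$ otherwise. Since $0.9\cdot1.9>Q^2$, condition (4.1) holds. Choose $\varepsilon\le1/100$ with $\varepsilon Q^{-k}\le r/(4k^2)$ for all $k$. The map

$$v_k\mapsto\bar v_k-\langle\bar v_k,w_{k-1}\rangle w_{k-1}\qquad(k\ge2)$$

sends $X$ continuously into itself. At a fixed point, $v_k\perp w_{k-1}$ and $v_k-\bar v_k=O(Q^{-k})$. Define $v_1$ as in Lemma 4.2, and put

$$\Phi_k=\sum_{j\ge k}(t_{j+1}-t_j)\,|\langle v_j,w_j\rangle|.$$

By (4.2), $\Phi_k=O(Q^{-k})$.

Let $q_k$ be a quadratic polynomial in the chart containing $\mathcal B_k$, with value $\Phi_k-F(x_k)$ and gradient $E_kv_k-\operatorname{grad}F(x_k)$ at $x_k$. For $k\ge2$, require also that its Riemannian Hessian at $x_k$ be the identity multiplied by

$$|\operatorname{Hess}F(E_kw_{k-1},E_kw_{k-1})|+Q^{-k}.$$

By (4.5), $\operatorname{Hess}F(c'(t_k),c'(t_k))=0$. Together with (4.5) and Lemma 4.1(b), this shows that all the prescribed quantities are $O(Q^{-k})$.

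Take smooth functions $\chi_k$ supported in $\mathcal B_k$, equal to 1 on the concentric ball of half the radius, with $C^m$ norms $O(k^{2m})$ for each $m$. The $C^m$ norm of $\chi_kq_k$ is $O(k^{2m}Q^{-k})$. Therefore

$$f=F+\sum_{k\ge1}\chi_kq_k$$

is smooth and has compact level sets. It satisfies $f(x_k)=\Phi_k$ and $g(x_k)=E_kv_k$, so Lemma 4.2 applies. The identity $f(x_{k+1})=f(x_k)+\ell_k\langle g_k,u_k\rangle$ gives (2.2), and the identities in that lemma give (2.3)–(2.5). The choice of Hessians makes the second derivative positive at the end of each step. □

**Corollary 4.5.** *Consider the assertion that PR$^+$, under Assumptions 2.1, the Wolfe conditions and (2.5), always gives $\liminf\|g_k\|=0$. In dimension $n\ge2$, it is false on every compact manifold, and it is true on a Riemannian symmetric space if and only if that space is a Hadamard manifold.*

**Proof.** Every compact Riemannian manifold has a closed geodesic (Lyusternik and Fet, 1951). If a symmetric space is not simply connected, homogeneity gives a shortest noncontractible loop, and this is a closed geodesic. A simply connected symmetric space is the product of a Hadamard manifold and a compact manifold, either of which may be a point (Helgason, 1978, Chapter V). Hence every symmetric space that is not a Hadamard manifold has a closed geodesic. Now apply Theorem 4.4 and Corollary 3.4. □

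## 5. Discussion.

Theorem 4.4 shows that the exceptional set in Theorem 3.6 cannot be removed, however short the steps. We now show that the constant in (3.3) cannot be increased on the unit sphere, where $\iota=\pi$. The example belongs to the class of admissible runs, but does not use the PR formula.

**Proposition 5.1.** *Let $M=S^n$, $n\ge2$, and let $\bar\ell>2\pi/(2n-1)$. There is a smooth function $f_0$ such that every smooth $f$ sufficiently close to $f_0$ in $C^2$ has a failing monotone admissible run with $\ell_k\le\bar\ell$.*

**Proof.** Put $N=2n-1$ and $\tau_k=2\pi k/N$. Use coordinates $(t,y)$, with $y\in\mathbb R^{n-1}$, for the point $(\cos t,\sin t,y)/\sqrt{1+\|y\|^2}$. The great circles near $y=0$ are the graphs of the functions $J(t)=a\cos t+a'\sin t$, which form a space $\mathcal J$ of dimension $N-1$. We orient them by increasing $t$.

*A circle with $N$ tangencies.* The frequencies $4j-1$, $1\le j\le n-1$, are distinct modulo $N$, and their set is invariant under negation. They therefore span a real space of $N$-periodic sequences, of dimension $n-1$. Let the components of $\nu_k\in\mathbb R^{n-1}$ form a basis of this space; then $\nu_k\ne0$ for all $k$. Multiplication by $\cos\tau_k$ and $\sin\tau_k$ produces the frequencies $4j-2$ and $4j$, which are all the nonzero residues modulo $N$. Thus

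$$J\mapsto\big(\langle\nu_k,J(\tau_k)\rangle\big)_{k=1}^N\tag{5.1}$$

is an isomorphism from $\mathcal J$ onto the vectors with sum zero. In particular, any $N-1$ of these functionals are independent.

For a small $\rho>0$, define $f_0=\langle\nu_k,y\rangle+(t-\tau_k)^2$ on the $N$ patches $|t-\tau_k|\le\rho$, $\|y\|\le1$. Consider the equations saying that $t\mapsto f(t,J(t))$ has a critical point near each $\tau_k$, with a common value $f_*$. At $f=f_0$, $J=0$, their Jacobian with respect to the critical points, $J$ and $f_*$ is invertible, by (5.1). So for $f$ near $f_0$ the implicit function theorem gives a solution $J_*,f_*$ near zero.

The function $\psi(t)=f(t,J_*(t))$ has second derivative between 1 and 3 on the patches. For $k\ge2$, let $t_k$ be the point to the left of its minimizer near $\tau_k$ at which

$$\psi(t_k)=f_*+\rho^2/k^2.\qquad\text{Then}\qquad-3\rho/k\le\psi'(t_k)\le-\rho/k.\tag{5.2}$$

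*Steering towards this circle.* Given $J_1$ near zero and small numbers $\delta_k$, define $x_k=(t_k,J_{k-1}(t_k))$ for $k\ge2$. Let $\hat u_k$ be the unit tangent of $J_{k-1}$ at $x_k$, and let $J_k$ be the circle through $x_k$ with direction $\hat u_k-\delta_kg_k$. Uniformly for $f$ near $f_0$ on the patches,

$$\|J_k-J_{k-1}\|\le C|\delta_k|.$$

Write $\delta=(\delta_2,\dots,\delta_N)$. At $f=f_0$, $J_1=0$, $\delta=0$, the derivative of $J_N$ with respect to $J_1$ is the identity, and its derivative with respect to $\delta_k$ is $-\nu_k\sin(t-t_k)$. These $N-1$ functions are independent when $t_k$ is replaced by $\tau_k$, by (5.1), and hence they are independent for small $\rho$. So for small $\theta>0$ there is $J^\circ=O(\theta)$ such that, with $J_1=J^\circ$, the map $\delta\mapsto J_N$ vanishes at $(\theta,\dots,\theta)$ and is a local diffeomorphism there. Fix a small closed ball in $(0,2\theta)^{N-1}$ about this point.

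Let $x_1$ be the point of $J^\circ$ with $t=\tau_2-2\rho$, which lies outside the patches. Extend $f_0$ smoothly to $S^n$ so that $f_0(x_1)=1$ and $-\operatorname{grad}f_0(x_1)$ is the unit tangent of $J^\circ$. For $f$ near $f_0$, let $J_1$ be the circle through $x_1$ with direction $-g_1$. For $k>N$ put $\delta_k=\eta2^{-k}$, where $0<\eta\le\theta$.

The circles $J_k$ converge to a limit $J_\infty(\delta)$ that is continuous on our ball. As $f\to f_0$ and $\eta\to0$, the map $J_\infty(\delta)-J_*$ converges uniformly to the local diffeomorphism above. By Brouwer's theorem it has a zero, when $f$ is close enough to $f_0$ and $\eta$ is small. For this $\delta$,

$$\|J_k-J_*\|\le C'\theta\,2^{-k},\tag{5.3}$$

where $C'$ is independent of $\theta$, $k$ and $f$.

*Verification.* If $\theta$ was chosen small enough, (5.2) and (5.3) show that $f(x_k)$ decreases strictly, and that $\langle g_k,\hat u_k\rangle$ is negative and $O(1/k)$. Put $d_k=-g_k+\hat u_k/\delta_k$. This is (1.1) with $\beta_k=1/(\delta_k\|d_{k-1}\|)>0$. Condition (2.5) holds, and $\langle g_k,u_k\rangle=O(1/k)$ gives the Zoutendijk condition.

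Since $\beta_k\to2$ and the steps are bounded away from zero, Property $(*)$ holds. The steps have length at most $2\pi/N+O(\rho+\theta)$, which is less than $\bar\ell$ for small $\rho$ and $\theta$. The run fails because $g$ is bounded away from zero on the patches. □

Implementations often replace $\exp$ by a retraction $R$, and $P_k$ by an associated vector transport $\mathcal T_{\alpha_kd_k}$ (Absil, Mahony and Sepulchre, 2008). Theorem 3.6 survives this change, with a bound on the steps that is no longer explicit.

**Proposition 5.2.** *Let $M$ be compact, and let $R$ and $\mathcal T$ be smooth. There is $\ell_0>0$, depending only on $M$, $R$ and $\mathcal T$, such that Theorem 3.6 holds for the modified iteration, for runs satisfying (2.5), with (3.3) replaced by $\sup_k\ell_k\le\ell_0$.*

**Proof.** Since $\mathcal T_0$ is the identity, we can choose $\ell_0$ so that $\frac12\le\|\mathcal T_{sz}z\|\le1.05$ for $z\in SM$ and $0\le s\le2\ell_0$. Redefine $\varphi^sz=\mathcal T_{sz}z/\|\mathcal T_{sz}z\|$. The proofs of Lemmas 3.1 and 3.2 remain valid, with $4/3$ replaced by $1.4<\sqrt2$. So does the dimension count in Theorem 3.6, with $s_i\in(0,2\ell_0)$.

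It remains to see that the points $\xi_1,\dots,\xi_{2n}$ are distinct. In $\mathbb R^q$ we have $\xi_{i+1}-\xi_i=s_i(z_1+O(\ell_0))$, uniformly for $i<2n$. For small $\ell_0$, the Euclidean inner product of $\xi_i$ with $z_1$ is therefore strictly increasing in $i$. □

One case is left open. Theorem 4.3 settles the Gilbert–Nocedal theorem, with bounded steps, on every complete manifold. For the narrower statement about PR$^+$ with bounded Wolfe steps and sufficient descent, we have proved convergence for all $f$ satisfying Assumptions 2.1 when there is no bounded geodesic ray, and failure for some $f$ when there is a closed geodesic. We have not decided it on noncompact manifolds that have bounded rays but no closed geodesic.

## REFERENCES

Absil, P.-A., Mahony, R. and Sepulchre, R. (2008). *Optimization Algorithms on Matrix Manifolds*, Princeton University Press.

Birkhoff, G.D. (1927). *Dynamical Systems*, American Mathematical Society.

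Dai, Y., Han, J., Liu, G., Sun, D., Yin, H. and Yuan, Y. (1999). Convergence properties of nonlinear conjugate gradient methods, *SIAM Journal on Optimization*, Vol. 10, pp. 345–358.

Gilbert, J.Ch. and Nocedal, J. (1992). Global convergence properties of conjugate gradient methods for optimization, *SIAM Journal on Optimization*, Vol. 2, pp. 21–42. Also INRIA Rapport de Recherche 1268 (1990).

Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press.

Hunt, B.R., Sauer, T. and Yorke, J.A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bulletin of the American Mathematical Society*, Vol. 27, pp. 217–238.

Lyusternik, L.A. and Fet, A.I. (1951). Variational problems on closed manifolds, *Doklady Akademii Nauk SSSR*, Vol. 81, pp. 17–18.

Powell, M.J.D. (1984). Nonconvex minimization calculations and the conjugate gradient method, *Lecture Notes in Mathematics*, Vol. 1066, pp. 122–141, Springer.

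Ring, W. and Wirth, B. (2012). Optimization methods on Riemannian manifolds and their application to shape space, *SIAM Journal on Optimization*, Vol. 22, pp. 596–627.

Sakai, H. and Iiduka, H. (2020). Hybrid Riemannian conjugate gradient methods with global convergence properties, arXiv:2002.01644.

Sakai, H. and Iiduka, H. (2021). Sufficient descent Riemannian conjugate gradient methods, *Journal of Optimization Theory and Applications*, Vol. 190; arXiv:2009.01451.

Sakai, H., Sato, H. and Iiduka, H. (2022). Global convergence of Hager–Zhang type Riemannian conjugate gradient method, arXiv:2207.01855.

Sato, H. (2016). A Dai–Yuan-type Riemannian conjugate gradient method with the weak Wolfe conditions, *Computational Optimization and Applications*, Vol. 64; arXiv:1405.4371.

Sato, H. (2022). Riemannian conjugate gradient methods: general framework and specific algorithms with convergence analyses, *SIAM Journal on Optimization*, Vol. 32; arXiv:2112.02572.

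Sato, H. and Iwai, T. (2015). A new, globally convergent Riemannian conjugate gradient method, *Optimization*, Vol. 64; arXiv:1302.0125.

Smith, S.T. (1994). Optimization techniques on Riemannian manifolds, *Fields Institute Communications*, Vol. 3, pp. 113–136.

Tychonoff, A. (1935). Ein Fixpunktsatz, *Mathematische Annalen*, Vol. 111, pp. 767–776.
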